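\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\bc}{\mathbf c}
\newcommand{\bm}{\mathbf m}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\hc}{\hat{\mathbf c}}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\cost}{\mathrm P}
\newcommand{\E}{\mathbb E}
\newcommand{\SMLC}{\mathrm{SMLC}}
\newcommand{\AMLC}{\mathrm{AMLC}}

\begin{document}
\title{The stressed maximum-likelihood certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate maximum-likelihood certificate (AMLC) of Goldenberg and
Burshtein comes with an error bound that is an ensemble average, needs the
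distance spectrum, and is never below the maximum-likelihood (ML) error
probability. These limitations are removed by testing the certificate on a
received word that has first been perturbed against the decoded codeword.
For every binary linear code of minimum distance $d$ on a finite-output
symmetric channel, a wrong word then passes with probability at most
$e^{-\kappa d}$ at zero proximity gap, where $\kappa>0$ is explicit and
independent of the code. The price is a second decoding, and a pass rate
which is that of a noisier channel. If the correct word passes at least
half of the time, the same bound holds conditionally on passing. On the
Gaussian channel, no receiver can improve the corresponding guarantee by
more than a constant factor in the worst case over codes. For
$(3,d_c)$-regular codes with $d_c\ge6$ and girth $\omega(\log\log N)$, the
conditional bound holds at large block length $N$ without any simulation,
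on every finite-output symmetric channel on which density evolution for
belief propagation converges.
\end{abstract}

\section{Introduction}
When the linear programming (LP) decoder \cite{FWK} returns a codeword, it
also proves that this codeword is the most likely one. Goldenberg and
Burshtein \cite{GB} turned this fact into an error detection method for
belief propagation (BP). Their \emph{approximate maximum-likelihood
certificate} (AMLC) accepts the BP output if it is a codeword whose cost is
within $\delta$ of the LP optimum. Their main theorem bounds the frame
error probability of accepted words by twice a Duman--Salehi (DS2) bound
\cite{SS}, with a confidence level obtained by simulation.

That bound is an average over an ensemble of LDPC codes. As noted in
\cite{GB}, applying it to the code actually in use is difficult, because
the distance spectrum of a specific code is usually unknown. Moreover, the
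proof treats every ML error as if it were accepted, so the bound cannot
fall below the ML error probability. Recent per-frame certificates
\cite{HWH} likewise establish ML optimality and not correctness.

Two lines of work bear on these difficulties. Decoding with erasures can
push the undetected error probability below the ML error probability
\cite{Forney}. The bounds of Hof, Sason and Shamai \cite{HoSS} for linear
codes again require the spectrum, and their decision rules require the
likelihoods of competing codewords. Bounded-angle decoding \cite{Dolinar}
is an inexpensive alternative for iterative decoders. In the other line,
the ML error probability of a specific code is bounded through its
performance on a different channel. Tillich and Z\'emor \cite{TZ,TZG} do
so with isoperimetric inequalities, and obtain an exponent that is
quadratic in the gap between the two noise levels. Comparisons with the
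erasure channel were developed in \cite{HSS,KH} and made sharp by Hassani,
Kudekar, Mondelli and Urbanke \cite{HKMU}. At rate one half, the sharp
comparison reaches crossover probabilities of at most $6.7\%$.

In this paper we introduce the \emph{stressed ML certificate} (SMLC). The
receiver decodes, perturbs the channel output away from the decoded word,
and asks for the certificate on the perturbed output. With no perturbation
this is the AMLC. With a suitable perturbation, the undetected error
probability of every individual code is exponentially small in its minimum
distance. No spectrum enters, and on the binary symmetric channel (BSC) the
exponent is linear in the gap between the noise levels. When the spectrum
is available and the log-likelihood ratios are finite, the weight-$h$ term
of the bound of \cite{GB} at $\delta=0$ is improved by a factor exponential
in $h$. In return, a correct word passes only as often as it would on a
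noisier channel. Some such price is necessary: the error probability given
the AMLC admits no nontrivial bound in terms of the minimum distance and
the pass rate alone.

Several components of the analysis have precedents. Perturbations of the
same kind appear in the proofs of the LP excess lemmas of Bazzi, Ghazi and
Urbanke \cite{BGU} and of Bazzi and Abou-Faycal \cite{BA}, where they show
that the transmitted word wins with a margin. Here the receiver itself
applies the perturbation, and we study its effect on a wrong word. Summing
over disjoint decision regions in place of a spectrum is a packing
argument, related to the double counting in \cite[Theorem~2]{KH}. For codes
of large girth we use the tree arguments of Koetter and Vontobel \cite{KV},
Arora, Daskalakis and Steurer \cite{ADS}, and Lentmaier \emph{et al.}
\cite{LTZC}.

Section~\ref{sec:prelim} fixes notation and recalls the result of
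\cite{GB}. Section~\ref{sec:main} analyzes the SMLC and ends with the main
theorem and a converse. Section~\ref{sec:num} evaluates the bound, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\cC$ be a binary linear code of length $N$, given by a Tanner graph.
Let $d$ be its minimum distance, or any lower bound on it such as the one
computed in \cite{BG}. A uniformly chosen codeword $\bm$ is sent over a
memoryless binary-input output-symmetric (MBIOS) channel $Q$, so that
$Q(y|1)=Q(-y|0)$. We assume that $Q(\cdot|0)\ne Q(\cdot|1)$ and, unless the
Gaussian channel is named, that the output alphabet is finite. Outputs that
never occur are discarded. The log-likelihood ratio (LLR) is
$\gamma(y)=\log\bigl(Q(y|0)/Q(y|1)\bigr)$, with natural logarithms. We
write $\E_Q$ for expectation under $Q(\cdot|0)$, so that
$\E_Q\gamma\in(0,\infty]$. For a binary word $\bc$, the vector
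$\bc\circ\by$ has entries $(-1)^{c_i}y_i$.

The LP polytope $\cP$ consists of the vectors $\bx\in[0,1]^N$ with the
following property. For each check $j$ there is a probability distribution
$(w_{j,\bg})$ on the even-weight patterns $\bg$ of its neighbors such that
\begin{equation}\label{eq:polytope}
x_i=\sum_{\bg:\,g_i=1}w_{j,\bg}\qquad\text{for every neighbor $i$ of $j$.}
\end{equation}
It contains $\cC$, and for each $\bc\in\cC$ it is invariant under
$\bx\mapsto(|x_i-c_i|)_i$ \cite{FWK}.

A \emph{metric} is a finite-valued function $\ell\not\equiv0$ on the output
alphabet with $\ell(-y)=-\ell(y)$. The usual choice is an LLR. The cost of
$\bx$ is $\cost_{\by}(\bx)=\sum_i\ell(y_i)x_i$, and for binary $\bc$,
\begin{equation}\label{eq:aligned}
\cost_{\by}(\bx)-\cost_{\by}(\bc)
=\sum_i\ell\bigl((\bc\circ\by)_i\bigr)\,|x_i-c_i| .
\end{equation}
For $\tau\ge0$ define
\begin{equation}\label{eq:gap}
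G_\tau(\bc,\by)=\max_{\bx\in\cP}
\bigl\{\cost_{\by}(\bc)-\cost_{\by}(\bx)-\tau\|\bx-\bc\|_1\bigr\}.
\end{equation}
Since $|x_i-c_i|$ is affine in $x_i$, one run of the LP decoder computes
$G_\tau$. A decoder output $\hc$ satisfies $\AMLC(\delta)$ if $\hc\in\cC$
and $G_0(\hc,\by)\le\delta$, with $\ell=\gamma$.

For an ensemble with average spectrum $\overline{A_h}$, let
\[
U_h(Q,\delta)=\inf\;e^{\delta\rho\lambda}\Bigl[\overline{A_h}
\Bigl(\sum_y\psi(y)^{1-\frac1\rho}Q(y|0)^{\frac1\rho}\Bigr)^{N-h}
\Bigl(\sum_y\psi(y)^{1-\frac1\rho}Q(y|0)^{\frac1\rho-\lambda}
Q(y|1)^{\lambda}\Bigr)^{h}\Bigr]^\rho ,
\]
where the infimum is over $\lambda\ge0$, $0<\rho\le1$ and probability
distributions $\psi$. It is shown in \cite[Section~III-B]{GB} that
$U_h(Q,\delta)$ bounds the ensemble probability that some codeword $\bc$ at
distance $h$ from $\bm$ has $\cost_{\by}(\bc)\le\cost_{\by}(\bm)+\delta$,
with $\ell=\gamma$. The main theorem of \cite{GB} is
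\begin{equation}\label{eq:GB}
\Pr\bigl(\hc\ne\bm\mid\AMLC(\delta)\bigr)\le2\sum_{h\ge1}U_h(Q,\delta).
\end{equation}
The factor $2$ stands for $1/\Pr(\AMLC(\delta))$ and is justified by a
Monte Carlo test.

\section{The stressed ML certificate property}\label{sec:main}
The certificate is built from a verifier and a stress kernel. A
\emph{verifier} assigns a set $V_{\bc}$ of output vectors to each codeword.
We use two kinds.
\begin{itemize}
\item The \emph{AMLC verifier} has parameters $\delta,\tau\ge0$ and uses
any deterministic decoder, for instance BP. Here $V_{\bc}$ is the set of
$\by$ that are decoded to $\bc$ and satisfy $G_\tau(\bc,\by)\le\delta$.
\item For the \emph{strict verifier}, $V_{\bc}$ is the set of $\by$ for
which $\bc$ is the unique minimizer of $\cost_{\by}$ on $\cP$. In this case
we put $\delta=\tau=0$.
\end{itemize}
In both cases the sets $V_{\bc}$ are pairwise disjoint. Since
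$\cC\subseteq\cP$, they also satisfy
\begin{equation}\label{eq:cert}
\cost_{\by}(\bc)-\cost_{\by}(\bc')\le\delta+\tau\|\bc-\bc'\|_1
\qquad\text{for all }\by\in V_{\bc},\ \bc'\in\cC .
\end{equation}

A \emph{stress kernel} is a transition probability $K(z|y)$ on the output
alphabet. Put $K_b(z)=\sum_yQ(y|b)K(z|y)$ for $b=0,1$. Given an MBIOS
channel $R$ on the same alphabet and a number $s\ge0$, define
\begin{equation}\label{eq:tilt}
\Lambda=\log\E_R\,e^{s\ell},\qquad
R_s(z)=R(z|1)\,e^{-s\ell(z)-\Lambda},\qquad
\kappa=\Lambda-s\tau .
\end{equation}
By symmetry, $R_s$ is a probability distribution. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\kappa\ge s\,(\E_R\ell-\tau).
\end{equation}
We call $K$ \emph{exact} for $(R,s)$ if
\begin{equation}\label{eq:exact}
K_0=R(\cdot|0)\qquad\text{and}\qquad K_1=R_s .
\end{equation}
We call $K$ \emph{dominated} by $(R,s)$ if the laws of $\ell(z)$ under
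$K_0$ and $K_1$ are stochastically no larger than its laws under
$R(\cdot|0)$ and $R_s$, respectively. Throughout, an exact kernel may be
used with either verifier, and a dominated kernel only with the strict one.

\begin{algorithm}\label{alg}
Given the channel output $\by$:
\begin{enumerate}
\item \textbf{Decode.} Run any decoder on $\by$. Reject if its output $\hc$
is not a codeword.
\item \textbf{Stress.} Draw $z_i$ from $K(\cdot\,|\,(\hc\circ\by)_i)$,
independently for each $i$, and set $\ty=\hc\circ\bz$.
\item \textbf{Verify.} Accept $\hc$ if $\ty\in V_{\hc}$, and reject
otherwise.
\end{enumerate}
\end{algorithm}

We say that the SMLC holds if the algorithm accepts. The identity kernel is
exact for $(Q,0)$. With this kernel, $\ell=\gamma$, $\tau=0$ and BP in
steps 1 and 3, the SMLC is the AMLC. Let
\[
\alpha=\Pr(\SMLC,\ \hc=\bm),\qquad u=\Pr(\SMLC,\ \hc\ne\bm).
\]
Then
\begin{equation}\label{eq:ratio}
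\Pr(\hc\ne\bm\mid\SMLC)=\frac{u}{\Pr(\SMLC)}\le\frac u\alpha .
\end{equation}
To analyze this ratio, imagine that step 2 is carried out for every
$\bc\in\cC$, whatever the decoder returns, and call the result $\ty^{\bc}$.
The algorithm accepts $\bc$ exactly when $\hc=\bc$ and
$\ty^{\bc}\in V_{\bc}$. For fixed $\bm$ and $\bc$, the entries of
$\bc\circ\ty^{\bc}$ are independent. They have law $K_0$ where $c_i=m_i$
and law $K_1$ where $c_i\ne m_i$.

\subsection{A lower bound on the denominator}
Let $\tilde Q$ be the MBIOS channel with $\tilde Q(\cdot|0)=K_0$. For an
exact kernel, $\tilde Q=R$. Let $\eta$ be the probability that the output
of $\tilde Q$ lies in $V_{\bm}$ when the random codeword $\bm$ is sent.

\begin{lemma}\label{lem:den}
$\eta-\Pr(\hc\ne\bm)\le\alpha\le\eta$.
\end{lemma}
\begin{IEEEproof}
The vector $\ty^{\bm}$ is distributed as the output of $\tilde Q$ with
input $\bm$, and $\alpha=\Pr(\ty^{\bm}\in V_{\bm},\ \hc=\bm)$.
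\end{IEEEproof}

For a given code, $\alpha$ can be tested as in \cite{GB}. Run
Algorithm~\ref{alg} on $L$ independent transmissions, and let $E$ be the
number in which the transmitted word is not accepted. If $\alpha\le1/2$,
then for each integer $k<L/2$ we have
$\Pr(E\le k)\le2^{-L}(k+1)\binom Lk$. An outcome $E<L/2$ therefore
supports $\alpha>1/2$ with confidence level
\begin{equation}\label{eq:xi}
\xi=1-2^{-L}(E+1)\binom LE .
\end{equation}

\subsection{An upper bound on the numerator}
The next lemma takes the place of the DS2 bound.

\begin{lemma}\label{lem:num}
Let $\bm$ and $\bc$ be codewords at distance $h$. Then
\[
\Pr(\SMLC,\ \hc=\bc\mid\bm)\le e^{s\delta-\kappa h}\,R(V_{\bc}\mid\bm).
\]
\end{lemma}
\begin{IEEEproof}
The left side is at most $\Pr(\ty^{\bc}\in V_{\bc}\mid\bm)$. Suppose first
that $K$ is exact. If $c_i=m_i$, then $\tilde y^{\bc}_i$ has law
$R(\cdot|m_i)$. If $c_i\ne m_i$, it takes the value $y$ with probability
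\[
R_s\bigl((-1)^{c_i}y\bigr)=R(y|m_i)\,e^{s(c_i-m_i)\ell(y)-\Lambda}.
\]
Multiplying over $i$ gives
\begin{equation}\label{eq:density}
\Pr(\ty^{\bc}=\ty\mid\bm)=R(\ty|\bm)\,
\exp\Bigl(s\bigl[\cost_{\ty}(\bc)-\cost_{\ty}(\bm)\bigr]-\Lambda h\Bigr).
\end{equation}
For $\ty\in V_{\bc}$, the exponent is at most
$s(\delta+\tau h)-\Lambda h=s\delta-\kappa h$ by \eqref{eq:cert}. Summing
over $V_{\bc}$ proves the claim.

Now let $K$ be dominated and the verifier strict. By \eqref{eq:aligned},
the event $\bc\circ\bz\in V_{\bc}$ depends only on the values $\ell(z_i)$
and is increasing in each of them. Replacing $K_0$ by $R(\cdot|0)$ and
$K_1$ by $R_s$ can therefore only increase its probability. After this
replacement the computation above applies.
\end{IEEEproof}

The measure $R(\cdot|\bm)$ in Lemma~\ref{lem:num} is the same for all
$\bc$, and the sets $V_{\bc}$ are disjoint. We can therefore sum over the
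wrong codewords without counting them. If $\kappa\ge0$,
\begin{equation}\label{eq:sum}
u\le e^{s\delta-\kappa d}\;
\E_{\bm}\,R\Bigl(\bigcup_{\bc\ne\bm}V_{\bc}\Bigm|\bm\Bigr)
\le e^{s\delta-\kappa d}.
\end{equation}
For an exact kernel the expectation is at most $1-\eta$, so
Lemma~\ref{lem:den} gives
\begin{equation}\label{eq:sumexact}
u\le(1-\alpha)\,e^{s\delta-\kappa d}.
\end{equation}
These arguments also apply to the Gaussian channel, with densities in place
of probabilities.

\subsection{Construction of stress kernels}\label{sec:kernels}
It remains to find kernels with $\kappa>0$ for which $\tilde Q$ is close to
$Q$. For $0<\epsilon<1/2$, let $Q_\epsilon$ be $Q$ preceded by a BSC with
crossover probability $\epsilon$. That is,
$Q_\epsilon(\cdot|0)=(1-\epsilon)Q(\cdot|0)+\epsilon Q(\cdot|1)$.

\begin{lemma}\label{lem:kernel}
Let $v$ be the total variation distance between $Q(\cdot|0)$ and
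$Q(\cdot|1)$, let $\ell_{\max}=\max|\ell|$, and put
\[
s=\frac{\log(1+\epsilon v)}{2\ell_{\max}} .
\]
\begin{enumerate}
\item[(i)] There is an exact kernel for $(Q_\epsilon,s)$.
\item[(ii)] If $\gamma$ is finite and $\ell=\gamma$, there is a kernel
dominated by $(Q,s)$ with $\tilde Q=Q_\epsilon$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:kernel}, where the kernels are given explicitly.
\end{IEEEproof}

By \eqref{eq:jensen}, $\Lambda>0$ in (ii). The same holds in (i) when
$\ell$ is the LLR of $Q_\epsilon$, which is always finite. Two standard
channels have simpler kernels.

\emph{The BSC.} Let the outputs be $\pm1$, let $\ell(z)=z$, and let the
crossover probability be $p\in(0,1/2)$. Let $K$ change $+1$ to $-1$ with
probability $t\in(0,1)$ and leave $-1$ unchanged. Thus each received bit
that agrees with $\hc$ is flipped with probability $t$. Then
\[
K_0(-1)=q:=p+(1-p)t,\qquad K_1(+1)=p':=p(1-t)=q-t .
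\]
Let $R$ be a BSC with crossover probability $r\in[p',\min(q,1/2)]$, and
define $s\ge0$ by $e^{2s}=r(1-p')/\bigl(p'(1-r)\bigr)$. Then
$R_s(+1)/R_s(-1)=p'/(1-p')$, so $R_s=K_1$. Also
$R_s(+1)R_s(-1)=r(1-r)e^{-2\Lambda}$, which gives
\begin{equation}\label{eq:bsc}
\Lambda=\frac12\log\frac{r(1-r)}{p'(1-p')} .
\end{equation}
The kernel is dominated by $(R,s)$ for every such $r$, and it is exact if
$r=q$.

\emph{The Gaussian channel.} Let $Q(\cdot|0)=\mathcal N(a,1)$ and
$R(\cdot|0)=\mathcal N(b,1)$ with $0<b<a$, and let $\ell(z)=z$. Let $K$
subtract $a-b$. Then $K_0=R(\cdot|0)$ and $K_1=\mathcal N(b-2a,1)$. The
density of $K_1$ relative to $R(\cdot|1)$ is $e^{-2(a-b)z-2a(a-b)}$. Hence
$K$ is exact, with
\begin{equation}\label{eq:awgn}
s=2(a-b),\qquad\Lambda=2a(a-b).
\end{equation}

\subsection{Application of the SMLC to LDPC codes of large girth}
With $\delta=\tau=0$, the verifier accepts only optimal solutions of the LP.
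A positive $\tau$ relaxes this requirement, and by \eqref{eq:jensen} we
still have $\kappa>0$ as long as $s>0$ and $\tau<\E_R\ell$. The next lemma
shows how large $\tau$ must be for the transmitted word to pass, whether or
not LP decoding succeeds.

\begin{lemma}\label{lem:tree}
Let the Tanner graph be $(d_v,d_c)$-regular with girth greater than $4T$,
and put $n_T=1+d_v\sum_{k=0}^{T-1}(d_v-1)^k$. Let $\by$ be the output of an
MBIOS channel $R$ with input $\bm$, and let $\ell$ be the LLR of $R$,
assumed finite. Then
\[
\Pr\bigl(G_\tau(\bm,\by)>0\bigr)\le N\bigl((d_c-1)e^{-\tau}\bigr)^{n_T}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

We say that \emph{density evolution converges} on $Q$ if the error
probability of the BP messages on the $(d_v,d_c)$-regular tree tends to
zero with the number of iterations \cite{RU}.

\begin{lemma}\label{lem:girth}
Fix $d_c>d_v\ge3$, and consider a sequence of $(d_v,d_c)$-regular Tanner
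graphs of girth $\omega(\log\log N)$. Suppose that density evolution
converges on $Q$ and that
\begin{equation}\label{eq:cond}
\E_Q\gamma>\log(d_c-1).
\end{equation}
Then there are a metric, an exact kernel and a value of $\tau$, depending
only on $(Q,d_v,d_c)$, such that $\kappa>0$ and Algorithm~\ref{alg} has
$\alpha\to1$. Here $\delta=0$, and steps 1 and 3 each use $O(\log\log N)$
iterations of BP. If $d_v=3$ and $d_c\ge6$, then \eqref{eq:cond} follows
from the other assumptions.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:girth}.
\end{IEEEproof}

\subsection{Application to the original AMLC}
The stress can also be confined to the proof, leaving the receiver of
\cite{GB} unchanged. This gives a bound for a specific code of the type
found in \cite{TZ}, here for general channels and with a proximity gap. Its
exponent is quadratic in $\Lambda$.

\begin{lemma}\label{lem:orig}
Suppose that $\gamma_{\max}=\max|\gamma|$ is finite, and that some decoder
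for $\cC$ is correct with probability at least $1/2$ on $Q_\epsilon$. Let
$\Lambda>0$ be given by Lemma~\ref{lem:kernel}(i), with $\ell$ the LLR of
$Q_\epsilon$. If $\Lambda d\ge\delta+\log4$, then every decoder on $Q$
satisfies
\begin{equation}\label{eq:orig}
\Pr\bigl(\AMLC(\delta),\ \hc\ne\bm\bigr)\le
4\exp\Bigl(-\frac{(\Lambda d-\delta-\log4)^2}{16\gamma_{\max}^2\,d}\Bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:orig}.
\end{IEEEproof}

\subsection{Statement of Main Result}
We now collect the results of this section.

\begin{theorem}\label{thm:main}
Let $Q$ be a finite-output MBIOS channel of positive capacity.
\begin{enumerate}
\item[(a)] \emph{Specific codes.} Let $\cC$ be any binary linear code of
minimum distance at least $d$. Run Algorithm~\ref{alg} with any decoder and
with an exact kernel having $\kappa\ge0$. Then a wrong word is accepted
with probability at most $e^{s\delta-\kappa d}$, and if $\alpha>0$,
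\begin{equation}\label{eq:main}
\Pr(\hc\ne\bm\mid\SMLC)\le\frac{1-\alpha}{\alpha}\,e^{s\delta-\kappa d}.
\end{equation}
In particular, the conditional error probability is at most
$e^{s\delta-\kappa d}$ when $\alpha\ge1/2$, a hypothesis that can be tested
with confidence level \eqref{eq:xi}. For every $\epsilon\in(0,1/2)$ one may
take $R=Q_\epsilon$ and its LLR as the metric, and then $\kappa>0$ for all
$0\le\tau<\E_R\ell$.

\item[(b)] \emph{Ensembles.} Let the code be drawn from an ensemble, let
$\tau=0$, and let $\ell$ be the LLR of $R$, assumed finite. Then
\begin{equation}\label{eq:ens}
\Pr(\hc\ne\bm\mid\SMLC)\le\frac{e^{s\delta}}{\Pr(\SMLC)}
\sum_{h\ge1}e^{-\Lambda h}\,U_h(R,\delta).
\end{equation}
If $\gamma$ is finite, the identity kernel gives \eqref{eq:GB}, and the
strict verifier with the kernel of Lemma~\ref{lem:kernel}(ii) gives
\eqref{eq:ens} with $R=Q$, $\delta=0$ and a constant $\Lambda>0$. With the
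latter choice, for each code of minimum distance at least $d$, $u$ is at
most $e^{-\Lambda d}$ times the ML error probability on $Q$.

\item[(c)] \emph{No simulation.} Consider a sequence of
$(d_v,d_c)$-regular codes of girth $\omega(\log\log N)$, with
$d_c>d_v\ge3$, and let density evolution converge on $Q$. Assume either
\eqref{eq:cond}, or that $d_v=3$ and $d_c\ge6$. Then there is
$\kappa=\kappa(Q,d_v,d_c)>0$ such that Algorithm~\ref{alg}, using two runs
of BP and one LP, accepts with probability tending to one, and for all
large $N$
\[
\Pr(\hc\ne\bm\mid\SMLC)\le e^{-\kappa d}.
\]

\item[(d)] \emph{The original certificate.} Under the assumptions of
Lemma~\ref{lem:orig}, if $\Pr(\AMLC(\delta))\ge1/2$ for the code $\cC$,
then $\Pr(\hc\ne\bm\mid\AMLC(\delta))$ is at most twice the right side of
\eqref{eq:orig}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) follows from \eqref{eq:ratio}, \eqref{eq:sumexact},
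Lemma~\ref{lem:kernel}(i) and \eqref{eq:jensen}.

For (b), sum Lemma~\ref{lem:num} over the codewords at distance $h$ from
$\bm$. Their sets $V_{\bc}$ are disjoint. By \eqref{eq:cert}, their union
is contained in the event whose ensemble probability is bounded by
$U_h(R,\delta)$. Summing over $h$ gives \eqref{eq:ens}. The last claim
follows from \eqref{eq:sum}: for the strict verifier with $\ell=\gamma$, an
output in $V_{\bc}$ with $\bc\ne\bm$ causes an ML error.

Part (c) follows from (a) and Lemma~\ref{lem:girth}, and part (d) from
Lemma~\ref{lem:orig}.
\end{IEEEproof}

On the Gaussian channel, the guarantee \eqref{eq:main} is optimal up to a
constant factor. The comparison is with all receivers that may reject,
including Forney's rule \cite{Forney}. For any such receiver, $\alpha$
denotes the probability of accepting the transmitted word.

\begin{theorem}\label{thm:opt}
Consider the Gaussian channel with amplitude $a$ and unit noise variance,
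and let $0<b<a$. Let $\mathcal K$ be the class of binary linear codes, of
any length and with given Tanner graphs, that have minimum distance at
least $d$ and for which the transmitted word is the unique LP optimum with
probability at least $1/2$ at amplitude $b$.
\begin{enumerate}
\item[(i)] For every code in $\mathcal K$, Algorithm~\ref{alg} achieves
$\alpha\ge1/2$ and a conditional error probability of at most
$e^{-2a(a-b)d}$.
\item[(ii)] If $d\ge9/b^2$, there is a code in $\mathcal K$ on which every
receiver with $\alpha\ge1/2$ has a conditional error probability of at
least $\frac14e^{-6a/b}\,e^{-2a(a-b)d}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\section{Numerical Results and Discussion}\label{sec:num}
The example in \cite{GB} concerns $(3,4)$-regular codes of length $1000$
on the BSC. All the sampled codes had $d\ge21$, and $\AMLC(0)$ held in five
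sixths of the trials at crossover probability $0.14$. We therefore take
$q=r=0.14$ and $\delta=\tau=0$. Table~\ref{tab} evaluates \eqref{eq:bsc}
for several crossover probabilities $p$ of the actual channel. The last two
columns bound $u$ for every code of the stated distance. They bound the
conditional error probability for every such code with $\alpha\ge1/2$. No
new simulations were run.

For comparison, Tillich and Z\'emor \cite{TZ} show that a linear code whose
ML error probability is at most $1/2$ at crossover probability $q$ has, at
$p<q$, an ML error probability of at most
$\overline\Phi(\sqrt{2dE_{\rm TZ}})$. Here $\overline\Phi$ is the standard
normal tail function and
\[
E_{\rm TZ}=\tfrac12\bigl(\sqrt{-\log(1-q)}-\sqrt{-\log(1-p)}\bigr)^2 .
\]
Their bound involves no rejections. The table shows how much exponent is
gained by allowing the rejections that occur at noise level $q$.

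\begin{table}[ht]
\centering
\caption{Exponents per unit distance and error bounds on the BSC, for
$q=0.14$ (rounded)}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $E_{\rm TZ}$ & $\Lambda$ & $e^{-\Lambda d}$, $d=21$ &
$e^{-\Lambda d}$, $d=100$\\ \hline
$0.13$ & $0.00012$ & $0.036$ & $0.47$ & $2.7\cdot10^{-2}$\\
$0.10$ & $0.0020$ & $0.166$ & $3.1\cdot10^{-2}$ & $6.3\cdot10^{-8}$\\
$0.05$ & $0.013$ & $0.512$ & $2.1\cdot10^{-5}$ & $5.6\cdot10^{-23}$\\
$0.01$ & $0.042$ & $1.319$ & $9.4\cdot10^{-13}$ & $5.3\cdot10^{-58}$\\
\hline
\end{tabular}
\end{table}

For $d=21$ and $p\ge0.1$, these values are much larger than the ensemble
averages reported in \cite{GB}. They cover every code of that distance,
whatever its length and spectrum. The like-for-like comparison with
\eqref{eq:GB} is Theorem~\ref{thm:main}(b). Some further remarks follow.

\begin{itemize}
\item The original AMLC satisfies no analogue of
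Theorem~\ref{thm:main}(a). Take a direct sum of $n$ repetition codes of
length $d$, described by checks of degree two, on a BSC or a Gaussian
channel. The LP relaxation is exact, so the ML output always satisfies
$\AMLC(0)$. Its frame error probability tends to one as $n\to\infty$.

\item On the BSC, error detection does not depend on knowing the channel.
Use the strict verifier and a fixed flipping probability $t$. Then
$u\le(1-t^2)^{d/2}$ for every code and every $p\in(0,1/2)$, even above
capacity. To see this, use \eqref{eq:sum} and \eqref{eq:bsc} with
$r=\min(q,1/2)$. If $q\ge1/2$, then $e^{-2\Lambda}=4p'(1-p')\le1-t^2$,
because $p'\le(1-t)/2$. If $q<1/2$, then $p'=q-t$ gives
\[
e^{-2\Lambda}=1-\frac{t(1-2q)+t^2}{q(1-q)}\le1-4t^2 .
\]

\item Theorem~\ref{thm:main}(c) does not assume that LP decoding succeeds.
For $(3,6)$-regular codes on the BSC it applies up to the BP threshold,
which is about $0.084$ \cite{RU}. The analysis of LP decoding in \cite{ADS}
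reaches $0.05$, and the erasure comparison of \cite{HKMU} stops below
$0.067$. The receiver does not need to know $d$, so the bound holds with
the true minimum distance.

\item Lemma~\ref{lem:num} remains valid when $\cP$ is replaced by any
polytope in $[0,1]^N$ that contains the code. Tighter relaxations, such as
those of \cite{BG}, can thus be used to raise $\alpha$ without changing
$\kappa$.

\item The code in Theorem~\ref{thm:opt}(ii) has length exponential in $d$.
We do not claim that the exponent is optimal for codes of linear distance,
or on channels other than the Gaussian channel.
\end{itemize}

\section{Conclusion}\label{sec:concl}
Testing the approximate ML certificate after perturbing the channel output
against the decoded word yields an error bound that depends on the code
only through its minimum distance and its pass rate. The method contains
the theorem of \cite{GB} as the case of no perturbation, applies to
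specific codes, and can go exponentially below the ML error probability.
Its cost is a second decoding and the pass rate of a noisier channel. For
regular LDPC codes of large girth on channels satisfying \eqref{eq:cond},
convergence of density evolution replaces the Monte Carlo test at large
block length. Whether \eqref{eq:cond} can be dropped for all degrees, as it
can for $d_v=3$ and $d_c\ge6$, is left open.

\appendices
\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
Let $S=\{y:Q(y|1)>Q(y|0)\}$, so that $v=Q(S|1)-Q(S|0)>0$, and let
\[
f(y)=\frac{\mathbf 1\{y\in S\}-Q(S|0)}{v}.
\]
Then $|f|\le1/v$. The mean of $f$ is $0$ under $Q(\cdot|0)$ and $1$ under
$Q(\cdot|1)$. Take $R=Q_\epsilon$ in (i) and $R=Q$ in (ii), and put
$\Delta=R_s-R(\cdot|1)$. The entries of $\Delta$ sum to zero. Since
$|\Lambda|\le s\ell_{\max}$,
\[
|\Delta(z)|\le\bigl(e^{2s\ell_{\max}}-1\bigr)R(z|1)=\epsilon v\,R(z|1).
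\]
Let $\theta\in(0,1)$ and a probability distribution $\pi$ satisfy
$\theta\pi\ge\epsilon R(\cdot|1)$ entrywise. Then
\[
K(z|y)=(1-\theta)\mathbf 1\{z=y\}+\theta\pi(z)+f(y)\Delta(z)
\]
is nonnegative and sums to one over $z$. It has
\[
K_0=(1-\theta)Q(\cdot|0)+\theta\pi,\qquad
K_1=(1-\theta)Q(\cdot|1)+\theta\pi+\Delta .
\]

For (i), take $\theta=2\epsilon$ and
$\pi=\frac12\bigl(Q(\cdot|0)+Q(\cdot|1)\bigr)$. This is allowed because
$R(\cdot|1)\le2\pi$. Then $K_0=R(\cdot|0)$ and
$K_1=R(\cdot|1)+\Delta=R_s$.

For (ii), take $\theta=\epsilon$ and $\pi=Q(\cdot|1)$. Then $K_1=R_s$ and
$K_0=Q_\epsilon(\cdot|0)$. The ratio
$K_0(z)/Q(z|0)=1-\epsilon+\epsilon e^{-\gamma(z)}$ is decreasing in
$\gamma(z)$. Hence $\gamma$ is stochastically no larger under $K_0$ than
under $Q(\cdot|0)$.

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}
We apply the argument of \cite{KV,ADS} to shifted costs. By
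\eqref{eq:aligned} and the invariance of $\cP$, we may take $\bm=\bzero$.
Then $G_\tau(\bzero,\by)=-\min_{\bx\in\cP}\sum_i\ell_ix_i$, where
$\ell_i=\ell(y_i)+\tau$.

Grow a tree for $T$ generations from a root variable node. Each node of the
current generation is extended through all its checks, except the one by
which it was reached. At each of these checks exactly one other neighbor is
chosen. By the girth assumption the tree has $n_T$ distinct variable nodes,
and there are at most $N(d_c-1)^{n_T}$ such trees. The cost of a tree is
the sum of $\ell_i$ over its variable nodes. Since $\E_Re^{-\ell}=1$,
Markov's inequality shows that a given tree has negative cost with
probability at most $e^{-\tau n_T}$. It remains to show that $G_\tau=0$
when no tree has negative cost.

Let $\bx\in\cP$ be nonzero, with weights $w_{j,\bg}$ as in
\eqref{eq:polytope}. For distinct neighbors $i,i'$ of a check $j$, put
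\[
x^j_{ii'}=\sum_{\bg:\,g_i=g_{i'}=1}\frac{w_{j,\bg}}{\|\bg\|_1-1}.
\]
This is symmetric in $i,i'$, and $\sum_{i'\ne i}x^j_{ii'}=x_i$. Grow a
random tree by choosing the root $i$ with probability $x_i/\|\bx\|_1$, and
by passing from $i$ through $j$ to $i'$ with probability $x^j_{ii'}/x_i$.

We claim that, for each edge $(i,j)$, the expected number of times that $i$
is reached through $j$ in generation $k\ge1$ is
$(d_v-1)^{k-1}x_i/\|\bx\|_1$. Indeed, the expected number of extensions
from $i'$ through $j$ that lead into generation $k$ is
$(d_v-1)^{k-1}x_{i'}/\|\bx\|_1$. For $k=1$ this is the law of the root. For
$k>1$ it follows by induction, on summing over the other $d_v-1$ checks of
$i'$. Multiplying by $x^j_{i'i}/x_{i'}$ and summing over $i'$ proves the
claim.

The expected cost of the random tree is therefore
$n_T\sum_i\ell_ix_i/\|\bx\|_1$. If no tree has negative cost, then
$\sum_i\ell_ix_i\ge0$ for all $\bx\in\cP$, as required.

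\section{Proof of Lemma \ref{lem:girth}}\label{app:girth}
Let $p_k$ and $b_k$ be the error probability and the Bhattacharyya
parameter of a variable-to-check message after $k$ iterations on the tree.
We use the standard inequalities \cite{LTZC}, \cite[Chapter~4]{RU}
\[
b_k\le2\sqrt{p_k},\qquad b_{k+1}\le\bigl((d_c-1)b_k\bigr)^{d_v-1},
\]
and the fact that a bit decision after $k$ iterations on the tree is wrong
or tied with probability at most $b_k$.

Choose $k_0$ such that $2(d_c-1)^2\sqrt{p_{k_0}}<1/2$ on $Q$. The number
$p_{k_0}$ is the optimal error probability for estimating one bit from a
fixed number $n_0$ of channel outputs. Replacing $Q$ by $Q_\epsilon$ thus
increases it by at most $n_0\epsilon$. Also, as $\epsilon\to0$, the mean
LLR of $Q_\epsilon$ tends to $\E_Q\gamma$, whether this is finite or not.
We can therefore fix $\epsilon$ such that $R=Q_\epsilon$, with LLR $\ell$,
satisfies
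\[
(d_c-1)^2b_{k_0}\le1/2\qquad\text{and}\qquad\E_R\ell>\log(d_c-1).
\]
Choose $\tau$ strictly between $\log(d_c-1)$ and $\E_R\ell$, and take the
kernel of Lemma~\ref{lem:kernel}(i). By \eqref{eq:jensen}, $\kappa>0$.

On both $Q$ and $R$, the numbers $\beta_k=(d_c-1)^2b_k$ satisfy
$\beta_{k_0}\le1/2$ and, since $d_v\ge3$, $\beta_{k+1}\le\beta_k^2$ for
$k\ge k_0$. Let $T=\lceil2\log_2\log N\rceil$, so that $2^T\ge(\log N)^2$.
For large $N$ the girth exceeds $4T$. Then $T$ iterations of BP, matched to
the channel, have frame error probability at most $N2^{-2^{T-k_0}}$ on each
of the two channels. Use these decoders in steps 1 and 3. Since
$n_T\ge2^T$, Lemmas~\ref{lem:den} and~\ref{lem:tree} give
\[
1-\alpha\le2N\,2^{-2^{T-k_0}}+N\bigl((d_c-1)e^{-\tau}\bigr)^{2^T}
\longrightarrow0 .
\]

Now let $d_v=3$ and $d_c\ge6$. The bound on the frame error probability of
BP on $Q$ did not use \eqref{eq:cond}. By the converse to the coding
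theorem, the capacity of $Q$ is therefore at least $1-3/d_c$ bits. Write
$Q$ as a mixture of BSCs whose crossover probability $p\in[0,1/2]$ is known
to the receiver. With $h_2$ the binary entropy in bits,
\[
\E\,h_2(p)\le3/d_c,\qquad\E_Q\gamma=\E\,J(p),\qquad
J(p)=(1-2p)\log\frac{1-p}p .
\]
The derivative of $J$ with respect to the entropy in nats is
$-2-2\sinh(x)/x$, where $x=\log((1-p)/p)$. So $J$ is a decreasing convex
function of the entropy. Let $p_*=2/(3d_c)\le1/9$. Since $h_2(p)/p$ is
decreasing and $h_2(1/9)>1/2$, we have $h_2(p_*)>3/d_c$. Jensen's
inequality now gives
\[
\E_Q\gamma\ge J(p_*)=\Bigl(1-\frac4{3d_c}\Bigr)
\log\Bigl(\frac{3d_c}2-1\Bigr).
\]
For $d_c=6,7,8$ the right side exceeds $1.617$, $1.822$, $1.998$, while
$\log(d_c-1)$ is less than $1.610$, $1.792$, $1.946$. For $d_c\ge9$,
\[
\log\Bigl(\frac{3d_c}2-1\Bigr)>\log(d_c-1)+\log\frac32
\qquad\text{and}\qquad
\frac4{3d_c}\log\frac{3d_c}2<0.39<\log\frac32 .
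\]
Thus \eqref{eq:cond} holds in every case.

\section{Proof of Lemma \ref{lem:orig}}\label{app:orig}
Write $\Gamma_{\by}(\bc)=\sum_i\gamma(y_i)c_i$ and $|\bc|=\|\bc\|_1$. A
wrong word that satisfies the AMLC costs at most $\delta$ more than the
transmitted word. By linearity and symmetry, it suffices to bound the
probability of
\[
F=\{\by:\ \Gamma_{\by}(\bc)\le\delta\text{ for some nonzero }\bc\in\cC\}
\]
when $\bzero$ is sent. Probabilities and expectations below refer to
$Q(\cdot|\bzero)$.

Let $R=Q_\epsilon$, and let $K$ be the kernel of
Lemma~\ref{lem:kernel}(i). Let $\varphi_{\bc}(\bz)$ be the probability that
the ML decoder for $R$, with ties broken uniformly, decodes $\bz$ to $\bc$.
Put $\omega(\by)=\sum_{\bz}K(\bz|\by)\varphi_{\bzero}(\bz)\in[0,1]$. Then
$\E\,\omega$ is the ML success probability on $R$, so $\E\,\omega\ge1/2$.

We have $Q(\by|\bzero)e^{-\Gamma_{\by}(\bc)}=Q(\by|\bc)$. Apply
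\eqref{eq:density} with transmitted word $\bc$ and candidate $\bzero$.
Since $\varphi_{\bzero}(\bz)>0$ implies
$\cost_{\bz}(\bzero)\le\cost_{\bz}(\bc)$,
\[
\E\bigl[\omega(\by)e^{-\Gamma_{\by}(\bc)}\bigr]
\le e^{-\Lambda|\bc|}\sum_{\bz}R(\bz|\bc)\varphi_{\bzero}(\bz)
=e^{-\Lambda|\bc|}\sum_{\bz}R(\bz|\bzero)\varphi_{\bc}(\bz).
\]
Hence $Y=\sum_{\bc\ne\bzero}e^{\Lambda|\bc|-\Gamma_{\by}(\bc)}$ satisfies
$\E[\omega Y]\le1$. The set $A=\{Y\le4\}$ therefore has
\[
\Pr(A)\ge\E\,\omega-\tfrac14\E[\omega Y]\ge\tfrac14 .
\]
Every $\by'\in A$ satisfies $\Gamma_{\by'}(\bc)\ge\Lambda|\bc|-\log4$ for
all nonzero $\bc\in\cC$.

Talagrand's inequality \cite[Theorem~4.1.1]{Tal} states that, for a product
measure, $\Pr(A)\Pr(d_T(\by,A)\ge r)\le e^{-r^2/4}$, where
\[
d_T(\by,A)=\sup_{\mathbf w\ge0,\ \|\mathbf w\|_2\le1}\ \min_{\by'\in A}
\sum_{i:\,y_i\ne y'_i}w_i .
\]
Let $\by\in F$, and let $\bc$ be a codeword of weight $h\ge d$ with
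$\Gamma_{\by}(\bc)\le\delta$. Every $\by'\in A$ differs from $\by$ in at
least $(\Lambda h-\delta-\log4)/(2\gamma_{\max})$ positions of the support
of $\bc$. Taking $\mathbf w=\bc/\sqrt h$ gives
\[
d_T(\by,A)\ge\frac{\Lambda h-\delta-\log4}{2\gamma_{\max}\sqrt h}
\ge\frac{\Lambda d-\delta-\log4}{2\gamma_{\max}\sqrt d}.
\]
Talagrand's inequality with this value of $r$ yields \eqref{eq:orig}.

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
For (i), use the LP decoder in step 1, the kernel leading to
\eqref{eq:awgn}, and the strict verifier. The kernel lowers every entry of
$\bm\circ\by$. By \eqref{eq:aligned}, $\ty^{\bm}\in V_{\bm}$ then implies
$\by\in V_{\bm}$, and hence $\hc=\bm$. Thus $\alpha=\eta\ge1/2$, and the
claim follows from \eqref{eq:ratio} and \eqref{eq:sumexact}.

For (ii), let $\sigma=\overline\Phi(b\sqrt d)$ and
$n=\lfloor1/(2\sigma)\rfloor$, so that $n\ge1/(4\sigma)$. Take the direct
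sum of $n$ repetition codes of length $d$, described by checks of degree
two. The LP decoder is ML for this code. At amplitude $b$ it succeeds with
probability $(1-\sigma)^n\ge1/2$, so the code belongs to $\mathcal K$.

At amplitude $a$, the entries of $\bm\circ\by$ in block $j$ sum to
$ad+\sqrt d\,W_j$, where the $W_j$ are independent standard normal
variables. Put $x=b\sqrt d-3/(b\sqrt d)>0$. The normal hazard rate at any
point exceeds that point, so
\[
\overline\Phi(x)\ge\sigma\,e^{x(b\sqrt d-x)}
=\sigma\,e^{3-9/(b^2d)}\ge e^2\sigma .
\]
Hence the event $B=\{\min_jW_j\le-x\}$ has probability at least
$1-\exp(-e^2/4)>3/4$. Let
\[
Z=\sum_{\bc\ne\bm}\frac{Q(\by|\bc)}{Q(\by|\bm)} .
\]
On $B$, the codeword obtained by flipping a block with $W_j\le-x$ shows that
\[
Z\ge e^{-2a(ad-x\sqrt d)}=e^{-6a/b}e^{-2a(a-b)d}.
\]

Let a receiver accept $\bc$ with probability $\varphi_{\bc}(\by)$.
Exchanging the names of the transmitted and accepted words gives
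\[
u=\frac1{|\cC|}\sum_{\bm}\sum_{\bc\ne\bm}\int
Q(\by|\bm)\varphi_{\bc}(\by)\,d\by
=\E\bigl[\varphi_{\bm}(\by)\,Z\bigr].
\]
If $\alpha=\E\,\varphi_{\bm}(\by)\ge1/2$, then
$\E[\varphi_{\bm}(\by)\mathbf 1_B]\ge1/4$. Therefore
$u\ge\frac14e^{-6a/b}e^{-2a(a-b)d}$. The conditional error probability is
at least $u$, which completes the proof.

\end{document}
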